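# Finite elements for bilinear elliptic control with negative bounds: resonance, the Fučík spectrum, and counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the positivity of the lower control bound can be relaxed in the finite element analysis of a tracking problem for $-\Delta u+qu=f$, $a\le q\le b$, on a convex polygon or polyhedron. Under second-order sufficient conditions and structural assumptions on the solution, the orders $1$, $3/2$ and $2$ known for $a>0$ persist whenever neither $-a$ nor $-b$ is a Dirichlet eigenvalue, even if the state operator is singular at the optimum. Counterexamples show that this condition on the bounds is necessary if all quasi-uniform meshes are admitted. If $-b$ is the first eigenvalue, every order strictly between $1$ and $2$ occurs for suitable data. We also show that, for suitable data and meshes, convergence fails whenever $(-b,-a)$ belongs to the Fučík spectrum.

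## 1. Introduction

This paper concerns the limits of the a priori error analysis for the problem

$$
\begin{aligned}
&\text{Minimize } J(q,u)=\tfrac12\|u-u_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|q-q_d\|_{L^2(\Omega)}^2\\
&\text{subject to } -\Delta u+qu=f \text{ in }\Omega,\quad u=0\text{ on }\partial\Omega,\quad a\le q\le b .
\end{aligned}\tag{P}
$$

For $0<a<b$, Kröner and Vexler [14] proved that the control converges with order $h$ for cellwise constants, $h^{3/2}$ for continuous (bi-/tri-)linear elements, and $h^2$ after the post-processing step of [16]. We admit arbitrary real bounds. Negative coefficients are the natural ones for time-harmonic waves, and for $f=0$ the problem asks for a potential with a prescribed eigenfunction shape. The control may then be resonant and need not determine the state. A solution of (P) is therefore a pair $(q,u)$.

Later a priori estimates for bilinear problems cover semilinear equations [4] and pointwise tracking [17]. They restrict the lower bound so that the linearized operator remains coercive.

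Control problems with singular state equations also have a long history, see [11], where unique continuation is among the tools. Optimality conditions for semilinear equations with singular linearizations were recently obtained in [20]. The general stability theory of constrained problems [2, 19] shows that a failing constraint qualification or a nonunique multiplier can destroy Lipschitz stability. It does not say for which bounds this happens in (P), or whether a Galerkin method triggers the instability.

Our purpose is to answer these two questions. Let $0<\lambda_1<\lambda_2\le\dots$ be the Dirichlet eigenvalues of $-\Delta$, and let $\Lambda=\{-\lambda_1,-\lambda_2,\dots\}$. We prove the following.

- **The three orders survive resonance if $a,b\notin\Lambda$** (Theorem 5.2). We assume second-order sufficient conditions, a mild nonvanishing condition on the state and, for the two higher orders, the active set assumption of [14].
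- **This condition is necessary** (Theorem 5.4). If $a\in\Lambda$ or $b\in\Lambda$, a unique global solution satisfying all these assumptions can stay at a positive distance from all discrete feasible pairs. For $a\in\Lambda$ this happens on every quasi-uniform mesh family, and for $b\in\Lambda$ on a suitable one.
- **The Fučík spectrum is a further obstruction** (Theorem 5.4). If $(-b,-a)$ lies in it, a unique global solution is missed for suitable data and meshes. Outside a generalized Fučík spectrum, the discretizations converge for all data (Theorem 5.1).
- **Every order $s\in(1,2)$ occurs for $b=-\lambda_1$** (Theorem 5.7). For suitable data, all three methods have exact order $s$ on every quasi-uniform family, although the optimal control is constant.

These results characterize convergence for all data if $b>-\lambda_1$, if $a>-\lambda_3$, or if only positive states are considered. In particular, for $b>0$ the lower bound can be any number below $b$ outside $\Lambda$, and no other. We leave the remaining pairs of the generalized spectrum undecided. We know of no earlier finite element analysis of (P) at resonant controls.

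Section 2 introduces the exceptional bounds and the optimality conditions, and Section 3 the discretization. Section 4 contains auxiliary estimates and Section 5 the main results. Explicit examples follow in Section 6. Two technical proofs are given in the Appendix.

## 2. Optimal control problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polygon or polyhedron. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_t$, $\|\cdot\|_{2,2}$ for the norms of $L^t(\Omega)$, $H^2(\Omega)$. Pairs $(q,u)$ are measured in $L^2\times L^2$. The constants $c,C>0$ are generic and independent of the mesh size.

**Assumption 2.1.** Throughout, $\alpha>0$, $a<b$ are real, $f,u_d\in L^t(\Omega)$ for some $t>d$, and $q_d\in H^2(\Omega)\cap W^{1,\infty}(\Omega)$.

Set $X=H^2(\Omega)\cap H^1_0(\Omega)$. The operator $T=(-\Delta)^{-1}$ maps $L^2$ boundedly into $X$ [12], and $L^t$ into $W^{1,\infty}$ for $t>d$ [8]. Hence $T\colon L^2\to C(\bar\Omega)$ is compact, and $\|Tg\|\le C\|g\|_1$ by duality. Recall also that $H^2(\Omega)$ is an algebra.

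For $q\in L^\infty(\Omega)$ let $A_q=-\Delta+q\colon X\to L^2$. Its kernel $E_q$ has finite dimension, and its range is $E_q^\perp$. By unique continuation, an element of $E_q$ that vanishes on a set of positive measure is zero [7].

With $Q_{ad}=\{q\in L^2(\Omega):a\le q\le b\}$, problem (P) is the minimization of $J$ over

$$F=\{(q,u)\in Q_{ad}\times X: A_qu=f\}.$$

Every constant control outside $\Lambda$ has a state, so $F\neq\emptyset$. The identity $u=T(f-qu)$ and the compactness of $T$ give a global solution.

**Definition 2.2.** A pair $(q,u)\in F$ is *regular* if no $\phi\in E_q\setminus\{0\}$ satisfies $((p-q)u,\phi)\le0$ for all $p\in Q_{ad}$. Equivalently, no such $\phi$ satisfies

$$q=b\ \text{ a.e. on }\{u\phi>0\},\qquad q=a\ \text{ a.e. on }\{u\phi<0\}.\tag{2.1}$$

This is Robinson's constraint qualification [19]. In the next definition, a nodal domain of $\phi$ is a connected component of $\{\phi\ne0\}$.

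**Definition 2.3 (Exceptional bounds).** Among the pairs $a<b$ we distinguish three sets.

- $\Sigma_F$ consists of the pairs for which $-\Delta\phi+b\phi^+-a\phi^-=0$ has a solution $\phi\in X\setminus\{0\}$. This means that $(-b,-a)$ lies in the Fučík spectrum [6, 9].
- $\Sigma_0$ consists of $\Sigma_F$ and all pairs with $a\in\Lambda$ or $b\in\Lambda$.
- $\Sigma$ consists of the pairs for which there are $q\in Q_{ad}$ and $\phi\in E_q\setminus\{0\}$ such that, on each nodal domain of $\phi$, either $q=a$ a.e. or $q=b$ a.e.

**Proposition 2.4.** *We have $\Sigma_0\subset\Sigma$. Conversely, let $(a,b)\in\Sigma$. If $b>-\lambda_1$, then $a\in\Lambda$. If $a>-\lambda_3$, then $(a,b)\in\Sigma_0$.*

PROOF. The inclusion is immediate. Let $q,\phi$ be as in the definition of $\Sigma$. For a nodal domain $D$, the function $\phi_D=\phi1_D\in H^1_0(\Omega)$ satisfies $\|\nabla\phi_D\|^2=-q|_D\|\phi_D\|^2$. Thus

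$$q|_D\le-\lambda_1.\tag{2.2}$$

If $b>-\lambda_1$, it follows that $q\phi=a\phi$, so $a\in\Lambda$.

Three nodal domains would give $\lambda_3\le-a$ by the min-max principle. Hence there are at most two if $a>-\lambda_3$. If $q$ takes only one value on them, this value lies in $\Lambda$. Otherwise there are two, and $\phi$ has opposite signs on them by the strong maximum principle. Then $\phi$ or $-\phi$ shows that $(a,b)\in\Sigma_F$. ∎

Irregular pairs may exist even if $(a,b)\notin\Sigma$. The key observation is that an arbitrarily small change of the state then makes them regular.

**Lemma 2.5.** *Let $(a,b)\notin\Sigma$ and $(q,u)\in F$. Then $(q,u+\psi)$ is regular for a dense set of $\psi\in E_q$.*

PROOF. Let $U_a$ and $U_b$ be the largest open subsets of $\Omega$ on which $q=a$ a.e. and $q=b$ a.e., respectively. They are disjoint. Put $\Gamma=\Omega\setminus(U_a\cup U_b)$. Choose a countable dense subset $\{x_i\}$ of

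$$\{x\in\Gamma:\ \psi(x)\neq0\text{ for some }\psi\in E_q\}.$$

For all $\psi$ outside countably many affine hyperplanes of $E_q$, we have $(u+\psi)(x_i)\ne0$ for every $i$.

Fix such a $\psi$, and suppose that $\phi\in E_q\setminus\{0\}$ satisfies (2.1) with $u+\psi$ in place of $u$. By continuity, $(u+\psi)\phi=0$ on $\Gamma$. Hence $\phi(x_i)=0$ for all $i$, and so $\phi=0$ on $\Gamma$. Each nodal domain of $\phi$ is connected and therefore lies in $U_a$ or in $U_b$. This gives $(a,b)\in\Sigma$, a contradiction. ∎

Two further assumptions are needed for the orders of convergence. Let $P$ denote the pointwise projection onto $[a,b]$.

**Assumption 2.6 (Sufficient optimality conditions).** For $(\bar q,\bar u)\in F$ there is $\bar z\in X$ with

$$A_{\bar q}\bar z=\bar u-u_d,\qquad \bar q=P(\bar g),\qquad \bar g:=\tfrac1\alpha\bar u\bar z+q_d,\tag{2.3}$$

and

$$H(p,v):=\|v\|^2+\alpha\|p\|^2-2(pv,\bar z)>0$$

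for all $(p,v)\in (L^2\times X)\setminus\{0\}$ with $A_{\bar q}v+p\bar u=0$.

If $E_{\bar q}=\{0\}$, then $H$ is the second derivative of the reduced cost functional, so its positivity follows from [14, Assumption 2.20]. Note that $\bar g\in H^2\cap W^{1,\infty}$. In particular, $\bar q$ is Lipschitz continuous.

**Assumption 2.7.** Either $\{\bar u\neq0\}$ is dense in $\Omega$, or $q_d$ is constant and $\bar u\not\equiv0$.

The first alternative holds if $f\ne0$ a.e. It also holds if $f=0$ and $\bar u\not\equiv0$.

**Lemma 2.8.** *Under Assumption 2.6, $(\bar q,\bar u)$ is a strict local solution.*

PROOF. For $(q,u)=(\bar q+p,\bar u+v)\in F$ we have $v=-T(qv+p\bar u)$. Using (2.3), we obtain

$$J(q,u)-J(\bar q,\bar u)=\alpha(\bar q-\bar g,p)+\tfrac12H(p,v)\ge\tfrac12H(p,v).$$

If the assertion fails, there are nonzero increments $(p_n,v_n)\to0$ of this kind with $H(p_n,v_n)\le0$. Rescale them so that $\|p_n\|+\|v_n\|=1$. Along a subsequence, $p_n\rightharpoonup p$ and $v_n\to v$, with $A_{\bar q}v+p\bar u=0$ and $H(p,v)\le0$. Hence $p=v=0$. But then $H(p_n,v_n)\to\alpha>0$. ∎

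**Lemma 2.9.** *Let $a,b\notin\Lambda$, and let Assumptions 2.6 and 2.7 hold. There is a set $B\Subset\Omega$, either empty or an open ball, such that $a<\bar q<b$ on $\bar B$ and*

$$y\in E_{\bar q},\quad \bar uy=0\text{ on }B\quad\Longrightarrow\quad y=0.\tag{2.4}$$

*In particular, $(\bar q,\bar u)$ is regular.*

PROOF. If $\bar q\equiv a$ or $\bar q\equiv b$, then $E_{\bar q}=\{0\}$ and we take $B=\emptyset$.

Otherwise the open set $\{a<\bar q<b\}$ is nonempty, because $\bar q$ is continuous. We claim that it contains a point where $\bar u\ne0$. This is clear if $\{\bar u\ne0\}$ is dense or $\bar q$ is constant. In the remaining case $q_d$ is constant and $\bar q$ takes a value in $(a,b)\setminus\{q_d\}$. At such a point, (2.3) gives $\bar u\neq0$.

Let $B$ be a small ball around this point. Unique continuation yields (2.4). Finally, (2.1) forces $\bar u\phi=0$ on $B$, which proves regularity. ∎

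## 3. Discretization

Let $\{\mathcal T_h\}$ be conforming meshes of $\Omega$ by quadrilaterals or hexahedra, where $h$ runs through a sequence tending to zero. All families are *quasi-uniform*: each cell $K$ is the image of $\hat K=[0,1]^d$ under a multilinear bijection $\Phi_K$ with $|D\Phi_K|\le Ch$ and $|(D\Phi_K)^{-1}|\le C/h$.

Let $Q_{h,0}$ be the space of cellwise constants, with $L^2$-projection $\pi_h$. Let $Q_{h,1}$ be the space of continuous functions whose compositions with all $\Phi_K$ are multilinear, with nodal interpolation $I_h$. Set $V_h=Q_{h,1}\cap H^1_0(\Omega)$. Let $R_h$ be the Ritz projection of $-\Delta$ onto $V_h$, and put $T_h=R_hT$. We use the usual estimates for $\pi_h$ and $I_h$, together with

$$\|v-R_hv\|+h\|\nabla(v-R_hv)\|+h^{d/2}\|v-R_hv\|_\infty\le Ch^2\|v\|_{2,2},\qquad v\in X,\tag{3.1}$$

see [3]. The discrete state equation reads

$$(\nabla u_h,\nabla\varphi_h)+(q_hu_h,\varphi_h)=(f,\varphi_h)\quad\forall\varphi_h\in V_h,\tag{3.2}$$

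or equivalently $u_h=T_h(f-q_hu_h)$.

Let $Q_h$ be $Q_{h,0}$ or $Q_{h,1}$, and set $Q_{ad,h}=Q_{ad}\cap Q_h$. Every element of $Q_{ad}$ is an $L^2$-limit of elements of $Q_{ad,h}$. The discrete problem is to minimize $J$ over

$$F_h=\{(q_h,u_h)\in Q_{ad,h}\times V_h:\text{(3.2) holds}\}.$$

It has a global solution by the same argument as (P).

Let $(\bar q_h,\bar u_h)$ be a discrete local solution. The Fritz John rule [5, Theorem 6.1.1] provides a nonzero pair $(\kappa_h,z_h)\in[0,\infty)\times V_h$ with

$$
\begin{aligned}
&z_h=T_h\big(\kappa_h(\bar u_h-u_d)-\bar q_hz_h\big),\\
&\big(\kappa_h\alpha(\bar q_h-q_d)-\bar u_hz_h,\ p-\bar q_h\big)\ge0\quad\forall p\in Q_{ad,h}.
\end{aligned}\tag{3.3}
$$

If $\kappa_h>0$, we call $\bar z_h=z_h/\kappa_h$ a *discrete adjoint state*. Then

$$(\bar q_h-g_h,p-\bar q_h)\ge0\quad\forall p\in Q_{ad,h},\qquad g_h:=\tfrac1\alpha\bar u_h\bar z_h+q_d.\tag{3.4}$$

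For $Q_h=Q_{h,0}$ this means $\bar q_h=P(\pi_hg_h)$. In this case the post-processed control is

$$\tilde q_h=P\big(\tfrac1\alpha\bar u_h\bar z_h+I_hq_d\big),\qquad\text{so that}\quad\|\tilde q_h-P(g_h)\|\le Ch^2.\tag{3.5}$$

Finally, we recall [14, Assumption 5.7]. Call a cell *cut* unless $\bar q\equiv a$, or $\bar q\equiv b$, or $a<\bar q<b$ throughout it.

**Assumption 3.1.** The cut cells have total measure at most $Ch$.

## 4. Auxiliary estimates

### 4.1. Approximation of feasible pairs

By (3.1) and the compactness of $T$,

$$w_h\rightharpoonup w\text{ in }L^2\quad\Longrightarrow\quad T_hw_h\to Tw\text{ uniformly}.\tag{4.1}$$

Consequently, if $q_h\in Q_{ad}$ and $u_h$ is an $L^2$-bounded sequence of solutions of (3.2), then along a subsequence $q_h\rightharpoonup q$ and $u_h\to u$ uniformly, with $(q,u)\in F$. The difficulty lies in the converse direction. We call a pair in $F$ *approximable* if its distance from $F_h$ tends to zero.

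**Lemma 4.1.** *Every regular pair $(q,u)$ is approximable.*

PROOF. Let $\Pi$ be the $L^2$-projection onto $E=E_q$, and let $\{\psi_i\}$ be an orthonormal basis of $E$. By regularity and separation, zero is an interior point of the convex set $\{\Pi((p-q)u):p\in Q_{ad}\}\subset E$. So there are $\tau>0$ and $p_{i,\pm}\in Q_{ad}$ with $\Pi((p_{i,\pm}-q)u)=\pm\tau\psi_i$.

For small $\xi=\sum\xi_i\psi_i$, the convex combination

$$p(\xi)=q+\frac1\tau\sum_i\big(\xi_i^+(p_{i,+}-q)+\xi_i^-(p_{i,-}-q)\big)$$

satisfies $\Pi((p(\xi)-q)u)=\xi$ and $\|p(\xi)-q\|_\infty\le C\|\xi\|$. Replacing $q$ and $p_{i,\pm}$ by approximations from $Q_{ad,h}$ defines $p_h(\xi)\in Q_{ad,h}$. We have $p_h(\xi)\to p(\xi)$ in $L^2$, uniformly in $\xi$.

The operator $I+T(q+\Pi)$ on $L^2$ is injective, hence invertible. Moreover,

$$\|T_h(p_h(\xi)+\Pi)-T(p(\xi)+\Pi)\|_{\mathcal L(L^2)}\le Ch^2+C\|p_h(\xi)-p(\xi)\|.$$

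For small $h$ and $\xi$, the equation

$$u_h(\xi)=T_h\big(f-p_h(\xi)u_h(\xi)-\Pi(u_h(\xi)-u)\big)$$

therefore has a unique solution, which is continuous in $\xi$. It converges, uniformly in $\xi$, to the solution $u(\xi)$ of the same equation with $T$ and $p(\xi)$.

The difference $v=u(\xi)-u$ satisfies

$$(A_q+\Pi)v=-(p(\xi)-q)(u+v).$$

Thus $\|v\|\le C\|\xi\|$, and applying $\Pi$ gives $\Pi v=-\xi+O(\|\xi\|^2)$. It follows that

$$\|\xi+\Pi(u_h(\xi)-u)\|\le C\|\xi\|^2+\delta_h,\qquad 0<\delta_h\to0.$$

For small $h$, Brouwer's theorem gives a fixed point $\xi_h$ of $\xi\mapsto\xi+\Pi(u_h(\xi)-u)$ with $\|\xi_h\|\le2\delta_h$. The pair $(p_h(\xi_h),u_h(\xi_h))$ lies in $F_h$ and tends to $(q,u)$. ∎

The next lemma uses the standard localization argument, cf. [14, Section 5].

**Lemma 4.2.** *An approximable strict local solution is a limit of discrete local solutions. If a global solution is approximable, then $\min_{F_h}J\to\min_FJ$, and the distance of any discrete global solutions from the set of global solutions tends to zero.*

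PROOF. Denote the given solution by $(\bar q,\bar u)$. In the first case let $U$ be a closed ball around it in which it is the only minimizer. In the second case let $U$ be the whole space.

Minimizers $(q_h,u_h)$ over $F_h\cap U$ satisfy $\limsup J(q_h,u_h)\le J(\bar q,\bar u)$. By (4.1), every subsequence has a further subsequence with $q_h\rightharpoonup q$ and $u_h\to u$, where $(q,u)\in F\cap U$. Lower semicontinuity shows that $(q,u)$ minimizes $J$ over $F\cap U$ and that the values converge. Hence $\|q_h-q_d\|\to\|q-q_d\|$, and $q_h\to q$ strongly. In the first case the minimizers eventually lie in the interior of $U$. ∎

### 4.2. The consistency error at resonance

For $v,w\in X$ define

$$e_h(v,w)=(\nabla(v-R_hv),\nabla(w-R_hw)).$$

By (3.1), $|e_h(v,w)|\le Ch^2\|v\|_{2,2}\|w\|_{2,2}$. The following identity shows that the control has to compensate for this error on the kernel.

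**Lemma 4.3.** *Let $q_h\in Q_{ad}$ and $u_h\in V_h$ satisfy (3.2), with $(q_h,u_h)\to(\bar q,\bar u)\in F$. Put $\hat u_h=T(f-q_hu_h)$. Then $\hat u_h\to\bar u$ in $X$ and $\|\hat u_h-u_h\|\le Ch^2$. If $\phi_h\to\phi$ in $E_{\bar q}$, then*

$$((q_h-\bar q)\hat u_h,\phi_h)=-e_h(\bar u,\phi)+o(h^2).\tag{4.2}$$

PROOF. The first two assertions follow from $q_hu_h\to\bar q\bar u$ in $L^2$ and $u_h=R_h\hat u_h$. Furthermore,

$$A_{\bar q}(\hat u_h-\bar u)=-(q_h-\bar q)\hat u_h+q_h(\hat u_h-u_h).\tag{4.3}$$

Test this equation with $\phi_h$ and use $\bar q\phi_h=\Delta\phi_h$. The left-hand side of (4.2) becomes

$$(\hat u_h-u_h,\Delta\phi_h)+O(h^2\|q_h-\bar q\|)=-e_h(\hat u_h,\phi_h)+o(h^2).$$

The bound on $e_h$ allows us to replace $(\hat u_h,\phi_h)$ by $(\bar u,\phi)$. ∎

We need two facts about the sign of $e_h$. The first is a lower bound of a known type, cf. [15].

**Lemma 4.4.** *If $\phi$ is a Dirichlet eigenfunction of $-\Delta$, then $e_h(\phi,\phi)\ge ch^2$ for small $h$.*

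PROOF. We may assume $\max\phi>0$. For small $\varepsilon>0$, the function $\phi+\varepsilon|x|^2$ has an interior maximum. Hence $\nabla^2\phi\le-\varepsilon I$ on some ball.

For a cell $K$ in this ball, put $\varphi=(\phi-R_h\phi)\circ\Phi_K$. Both $\Phi_K$ and $(R_h\phi)\circ\Phi_K$ are affine in the first variable. Therefore

$$\partial_1^2\varphi=\nabla^2\phi(\partial_1\Phi_K,\partial_1\Phi_K)\le-ch^2.$$

This implies $\|\partial_1\varphi\|^2_{L^2(\hat K)}\ge ch^4$, and so $\|\nabla(\phi-R_h\phi)\|_{L^2(K)}^2\ge ch^{d+2}$. There are at least $ch^{-d}$ such cells. ∎

**Lemma 4.5.** *Let $\phi\in X$ be smooth, with $\Delta\phi\ne0$, on a nonempty open set $D\subset\Omega$. Then there are a quasi-uniform mesh family and $0\le w\in C_c^\infty(D)$ such that $e_h(w,\phi)\le-ch^2$ for small $h$.*

The meshes are smooth deformations of uniformly refined ones. They are constructed in the Appendix.

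## 5. Error estimates and lower bounds

Unless a control space is specified, the statements of this section hold for both $Q_{h,0}$ and $Q_{h,1}$.

### 5.1. Convergence for all data

**Theorem 5.1.** *Let $(a,b)\notin\Sigma$. For all data and every mesh family, every pair in $F$ is approximable. In particular, the optimal values converge, discrete global solutions approach the set of global solutions, and every strict local solution is a limit of discrete local solutions.*

*If only $(a,b)\notin\Sigma_F$ is assumed, every $(q,u)\in F$ with $u>0$ in $\Omega$ is approximable.*

PROOF. The approximable pairs form a closed set. The first part thus follows from Lemmas 2.5, 4.1 and 4.2. If $u>0$, then (2.1) implies $q\phi=b\phi^+-a\phi^-$. Hence $(q,u)$ is regular unless $(a,b)\in\Sigma_F$, and Lemma 4.1 applies. ∎

### 5.2. Orders of convergence

**Theorem 5.2.** *Let $a,b\notin\Lambda$, and let $(\bar q,\bar u)$ satisfy Assumptions 2.6 and 2.7. Then there are discrete local solutions $(\bar q_h,\bar u_h)\to(\bar q,\bar u)$. For every such sequence and small $h$, discrete adjoint states exist and the following estimates hold.*

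*(i) If $Q_h=Q_{h,0}$, then $\|\bar q-\bar q_h\|\le Ch$.*

*(ii) If $Q_h=Q_{h,1}$ and Assumption 3.1 holds, then $\|\bar q-\bar q_h\|\le Ch^{3/2}$.*

*(iii) If $Q_h=Q_{h,0}$ and Assumption 3.1 holds, then $\|\bar q-\tilde q_h\|\le Ch^2$.*

*In each case $\|\bar u-\bar u_h\|+\|\bar z-\bar z_h\|$ obeys the same bound.*

We treat the three cases together. Put $\eta=h$, $h^{3/2}$, $h^2$, respectively. Let $q_h^*=P(\pi_h\bar g)$ in (i) and (iii), and $q_h^*=I_h\bar q$ in (ii). Let $B$ be the set from Lemma 2.9. The following estimates are of the kind used in [14, 16] and are proved in the Appendix.

**Lemma 5.3.** *We have $\|q_h^*-\bar q\|_\infty\le Ch$, and in case (ii) also $\|q_h^*-\bar q\|\le Ch^{3/2}$. Moreover,*

$$|(q_h^*-\bar q,\varphi)|\le C\eta\|\varphi\|_{2,2}\qquad\forall\varphi\in H^2(\Omega),\tag{5.1}$$

*and every $p\in Q_h$ with $a\le p\le b$ outside $B$ satisfies*

$$(q_h^*-\bar g,p-q_h^*)\ge-C\eta\big(\|p-q_h^*\|+\eta\big).\tag{5.2}$$

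PROOF OF THEOREM 5.2. The discrete local solutions exist by Lemmas 2.8, 2.9, 4.1 and 4.2. Consider any such sequence.

*Step 1: Adjoint states.* Normalize the multipliers in (3.3) by $\kappa_h+\|z_h\|=1$. By (4.1), along subsequences $\kappa_h\to\kappa$ and $z_h\to z$ uniformly. The limits satisfy

$$A_{\bar q}z=\kappa(\bar u-u_d),\qquad \big(\kappa\alpha(\bar q-q_d)-\bar uz,\ p-\bar q\big)\ge0\quad\forall p\in Q_{ad}.$$

On $B$ this gives $\bar uz=\kappa\alpha(\bar q-q_d)=\kappa\bar u\bar z$. By (2.4), $z=\kappa\bar z$, so $\kappa=(1+\|\bar z\|)^{-1}$. Thus discrete adjoint states exist for small $h$, and $\bar z_h\to\bar z$ uniformly.

*Step 2: Reduction to the states.* Put

$$\varepsilon_h=\|\bar u_h-\bar u\|+\|\bar z_h-\bar z\|\to0,\qquad d_h=\bar q_h-q_h^*.$$

Then $\|g_h-\bar g\|\le C\varepsilon_h$. Let $\zeta\in Q_h$ be supported in $B$, with $\|\zeta\|_\infty$ small. Take $p=q_h^*+\zeta$ in (3.4) and $p=\bar q_h-\zeta$ in (5.2). Adding the inequalities gives

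$$\big(d_h-(g_h-\bar g),\ d_h-\zeta\big)\le C\eta\big(\|d_h-\zeta\|+\eta\big).\tag{5.3}$$

For $\zeta=0$ we obtain $\|d_h\|\le C(\varepsilon_h+\eta)$. In view of Lemma 5.3 and (3.5), it remains to show that $\varepsilon_h\le C\eta$.

*Step 3: A limit system.* We argue by contradiction, in the manner of [1]. Suppose that $\eta/\varepsilon_h\to0$ along a subsequence. The functions

$$p_h=\frac{d_h}{\varepsilon_h},\qquad v_h=\frac{\bar u_h-\bar u}{\varepsilon_h},\qquad y_h=\frac{\bar z_h-\bar z}{\varepsilon_h}$$

are bounded in $L^2$. By (5.1) and duality, $T((q_h^*-\bar q)\bar u)$ and $T((q_h^*-\bar q)\bar z)$ are $O(\eta)$ in $L^2$. Subtracting the continuous equations from the discrete ones and using (3.1), we find in $L^2$

$$v_h=-T(\bar q_hv_h+p_h\bar u)+o(1),\qquad y_h=T(v_h-\bar q_hy_h-p_h\bar z)+o(1).$$

Along a further subsequence, $p_h\rightharpoonup p$, $v_h\to v$ and $y_h\to y$, where

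$$\|v\|+\|y\|=1,\qquad A_{\bar q}v+p\bar u=0,\qquad A_{\bar q}y+p\bar z=v.\tag{5.4}$$

Also $(g_h-\bar g)/\varepsilon_h\to(v\bar z+\bar uy)/\alpha$ in $L^2$. For $\chi\in C_c^\infty(B)$, insert $\zeta=\varepsilon_h\pi_h\chi$ or $\zeta=\varepsilon_hI_h\chi$ into (5.3) and divide by $\varepsilon_h^2$. Weak lower semicontinuity yields

$$(\alpha p-v\bar z-\bar uy,\ p-\chi)\le0.\tag{5.5}$$

By (5.4), $(p\bar u,y)=-(v,A_{\bar q}y)=(pv,\bar z)-\|v\|^2$. Thus (5.5) with $\chi=0$ says that $H(p,v)\le0$, and Assumption 2.6 gives $p=v=0$. Now $y\in E_{\bar q}$, and (5.5) shows that $\bar uy=0$ on $B$. Hence $y=0$ by (2.4), contradicting (5.4). ∎

### 5.3. Failure of convergence

**Theorem 5.4.** *Let $(a,b)\in\Sigma_0$. There are a quasi-uniform mesh family, $f\in L^\infty(\Omega)$, $(\bar q,\bar u)\in F$ and $c_0>0$ such that, for small $h$,*

$$\|u_h-\bar u\|\ge c_0\quad\text{whenever $u_h\in V_h$ solves (3.2) with some $q_h\in Q_{ad}$.}\tag{5.6}$$

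*With $u_d=\bar u$, one can arrange the following in addition.*

*(i) Suppose that $a\in\Lambda$ or $b\in\Lambda$. Then $\bar q$ is that constant. For $q_d=\bar q$ and any $\alpha>0$, the pair $(\bar q,\bar u)$ is the unique global solution and satisfies Assumptions 2.6, 2.7 and 3.1. If $a\in\Lambda$, the mesh family can be arbitrary.*

*(ii) Suppose that $(a,b)\in\Sigma_F$. Then $\bar u>0$ in $\Omega$. For any $q_d$ and all sufficiently small $\alpha$, the pair $(\bar q,\bar u)$ is the unique global solution.*

Since (5.6) allows all controls in $Q_{ad}$, it also covers the variational discretization of [13].

PROOF. In each construction $\bar q$ takes only the values $a$ and $b$, and $\bar u\ne0$ a.e. We always set $f=A_{\bar q}\bar u$.

If (5.6) fails for every $c_0$, then $u_h\to\bar u$ along a subsequence. By (4.1), the convergence is uniform, and every weak limit $q$ of $q_h$ satisfies $(q-\bar q)\bar u=0$. Hence $q_h\rightharpoonup\bar q$. The difference $p_h=q_h-\bar q$ has a fixed sign on each of $\{\bar q=a\}$ and $\{\bar q=b\}$. Therefore $p_h\to0$ in $L^1$, and hence in $L^2$. So Lemma 4.3 applies, and it suffices to contradict (4.2).

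*(i)* Let $\bar q\in\{a,b\}\cap\Lambda$, and choose $\phi\in E_{\bar q}$ with $\max\phi>0$. We set $\bar u=\phi+w$, where $w$ is chosen as follows.

- If $\bar q=a$, take $w=0$. Lemma 4.4 gives $e_h(\bar u,\phi)\ge ch^2$ on every family.
- If $\bar q=b$, apply Lemma 4.5 with $D=\{\phi>0\}$. Multiplying $w$ by a large constant gives $e_h(\bar u,\phi)\le-ch^2$.

Write $\hat u_h-w=\phi_h+\varrho_h$ with $\phi_h\in E_{\bar q}$ and $\varrho_h\perp E_{\bar q}$. Then $\phi_h\to\phi$. We have $p_h\ge0$ in the first case and $p_h\le0$ in the second. In both cases (4.2) therefore gives

$$\int_\Omega|p_h|\,\hat u_h\phi_h\,dx\le-ch^2.\tag{5.7}$$

On the support of $w$ we have $\phi_h\ge c$ for small $h$. Hence $|\phi_h+w|\le C|\phi_h|$ and $(\phi_h+w)\phi_h\ge\phi_h^2$ in $\Omega$. Put $N_h=\int_\Omega|p_h|\phi_h^2\,dx$.

On the orthogonal complement of $E_{\bar q}$ we have $\|\varrho\|_{H^1}\le C\|A_{\bar q}\varrho\|_{H^{-1}}$. Sobolev's and Hölder's inequalities and (4.3) thus yield

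$$\|\varrho_h\|_6\le C\|p_h\hat u_h\|_{6/5}+Ch^2\le C\|p_h\|_{3/2}^{1/2}N_h^{1/2}+C\|p_h\|_{3/2}\|\varrho_h\|_6+Ch^2.$$

Since $\|p_h\|_{3/2}\to0$, we get $\|\varrho_h\|_6^2\le C(N_h+h^4)$. Consequently,

$$\int_\Omega|p_h|\,\hat u_h\phi_h\,dx\ge\tfrac12N_h-\tfrac12\|p_h\|_{3/2}\|\varrho_h\|_6^2\ge-Ch^4,$$

which contradicts (5.7).

For $u_d=\bar u$ and $q_d=\bar q$, the functional $J$ vanishes only at $(\bar q,\bar u)$. Assumption 2.6 holds with $\bar z=0$. Assumption 2.7 holds because $|\bar u|\ge|\phi|>0$ a.e. There are no cut cells.

*(ii)* Let $\phi\neq0$ solve $-\Delta\phi+b\phi^+-a\phi^-=0$. Set $\bar q=b$ on $\{\phi>0\}$ and $\bar q=a$ elsewhere. Then $\phi\in E_{\bar q}$ and

$$(q-\bar q)\phi\le0\quad\text{a.e., for every }q\in Q_{ad}.\tag{5.8}$$

On a nodal domain, $\phi$ is smooth and $\Delta\phi\ne0$ by (2.2). Take the mesh family and the function $w$ from Lemma 4.5. After multiplying $w$ by a large constant, the function $\bar u=T1+w$ satisfies $\bar u>0$ in $\Omega$ and $e_h(\bar u,\phi)\le-ch^2$.

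Choose a compact set $S\subset\Omega$ containing the support of $w$, such that $\max(|a|,|b|)\,\bar u\le\frac14$ outside $S$. For small $h$ we have $\hat u_h>0$ on $S$, and

$$-\Delta\hat u_h=1+\bar q\bar u-q_hu_h\ge\tfrac14\quad\text{in }\Omega\setminus S.$$

The maximum principle gives $\hat u_h>0$ in $\Omega$. By (5.8), the left-hand side of (4.2) with $\phi_h=\phi$ is nonpositive. Its right-hand side is at least $ch^2$. This proves (5.6).

The same positivity argument applies to sequences in $F$. Hence there is $\rho>0$ such that $u>0$ for every $(q,u)\in F$ with $\|u-\bar u\|\le\rho$. For such a pair, $((q-\bar q)u,\phi)=(f,\phi)=0$. Since $\phi\ne0$ a.e., (5.8) forces $q=\bar q$.

Now let $\alpha\|\bar q-q_d\|^2\le\rho^2$. Comparison with $(\bar q,\bar u)$ shows that every global solution satisfies $\|u-\bar u\|\le\rho$. Therefore $q=\bar q$, and then $u=\bar u$. ∎

If $(a,b)\in\Sigma_F$ and $a,b\notin\Lambda$, the optimal control in (ii) is discontinuous although $\alpha>0$. It therefore violates (2.3), so there is no conflict with Theorem 5.2.

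Combining Theorems 5.1, 5.2 and 5.4 with Proposition 2.4 gives the following characterizations.

**Corollary 5.5.**

*(a) The conclusion of Theorem 5.2 holds for all data, all pairs satisfying Assumptions 2.6 and 2.7, and all mesh families if and only if $a,b\notin\Lambda$.*

*(b) Let $b>-\lambda_1$, and fix any mesh family. The optimal values converge for all data if and only if $a\notin\Lambda$.*

*(c) Let $a>-\lambda_3$. The optimal values converge for all data and all mesh families if and only if $(a,b)\notin\Sigma_0$.*

*(d) All feasible pairs with positive state are approximable, for all $f$ and all mesh families, if and only if $(a,b)\notin\Sigma_F$.*

The gap (5.6) concerns states. It also produces wrong controls.

**Corollary 5.6.** *Take $f$, $\bar u$ and the meshes from Theorem 5.4. Let $u_d=\bar u$, and let $q_d\in(a,b)\setminus\Lambda$ be constant. There are a subsequence of the meshes and a set of $\alpha$ of positive measure for which all discrete globally optimal controls eventually stay at a fixed positive distance from all globally optimal controls.*

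PROOF. The optimal values $m(\alpha)$ and $m_h(\alpha)$ are concave and uniformly Lipschitz in $\alpha$. Let $u^*$ be the unique state of $q_d$, and put $m_\infty=\frac12\|u^*-u_d\|^2$. The discrete states of $q_d$ tend to $u^*$. Along a subsequence, $m_h$ therefore converges locally uniformly to a concave function $m_*\le m_\infty$. By (5.6), $m_*\ge c_0^2/2$.

We have $m(\alpha)\to0$ as $\alpha\to0$. As $\alpha\to\infty$, the global solutions tend to $(q_d,u^*)$, so $m(\alpha)\to m_\infty$. Hence $m_*'(\alpha)<m'(\alpha)$ on a set of positive measure where both derivatives exist.

For an optimal control $q$, the number $\frac12\|q-q_d\|^2$ is a supergradient of the corresponding value function. At such an $\alpha$, it equals $m'(\alpha)$ for the continuous problem and tends to $m_*'(\alpha)$ for the discrete problems. ∎

### 5.4. Every order between one and two

The nonconvergence example for $b\in\Lambda$ uses special meshes. For $b=-\lambda_1$, the higher orders can be lost on all meshes.

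**Theorem 5.7.** *Let $a<b=-\lambda_1$, $\alpha>0$ and $s\in(1,2)$. There are data satisfying Assumption 2.1 for which (P) has a unique global solution, with $\bar q\equiv b$, and this solution satisfies Assumptions 2.6, 2.7 and 3.1. On every mesh family and for small $h$, all discrete global solutions satisfy*

$$ch^s\le\|\bar q-\bar q_h\|\le Ch^s.$$

*For $Q_h=Q_{h,0}$ they have discrete adjoint states, and $ch^s\le\|\bar q-\tilde q_h\|\le Ch^s$.*

PROOF. Let $\phi>0$ be the first eigenfunction, with $\|\phi\|=1$. Choose $x_0$ in the relative interior of a $(d-1)$-dimensional face of $\Omega$, and write $B_\rho=\{x\in\Omega:|x-x_0|<\rho\}$. By Hopf's lemma, $\phi$ is comparable to the distance from $\partial\Omega$ near $x_0$. Thus $\int_{B_\rho}\phi^j\,dx$ is comparable to $\rho^{j+d}$ for $j=2,4$ and small $\rho$.

Define $\theta>0$ and $r=r(h)$ by

$$s=1+\frac{\theta}{4+d+\theta},\qquad r^{4+d+\theta}=h^2.$$

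Then $h/r\to0$ and $h^s=h\,r^{\theta/2}=r^{2+d/2+\theta}$. We take

$$f=0,\qquad u_d=\phi,\qquad q_d=b+\mu,\qquad\mu=\phi^2|x-x_0|^\theta.$$

Since $\phi\in H^2\cap W^{1,\infty}$ and $\phi\le C|x-x_0|$, we have $\mu\in H^2\cap W^{1,\infty}$. For $p=b-q\ge0$,

$$J(q,u)-J(b,\phi)=\tfrac12\|u-\phi\|^2+\tfrac\alpha2\|p\|^2+\alpha(\mu,p).\tag{5.9}$$

So $(b,\phi)$ is the unique global solution, and the assumptions hold with $\bar z=0$.

*Step 1: Upper bound.* Choose $\chi_h\in Q_h$ with $0\le\chi_h\le1$, equal to one on $B_r$ and to zero outside $B_{2r}$. Consider on $V_h$ the quadratic form

$$\|\nabla v\|^2+((b-\tau\chi_h)v,v).$$

It is nonnegative for $\tau=0$. For $\tau=Mr^{2+\theta}$, its value at $R_h\phi$ is at most $Ch^2-cMh^2+o(h^2)$ by (3.1). This is negative if $M$ is fixed large enough.

Hence the smallest eigenvalue of the form vanishes for some $\tau\in[0,Mr^{2+\theta}]$. Let $u_h$ be a corresponding eigenfunction with $\|u_h\|=1$ and $(u_h,\phi)\ge0$. Then $(b-\tau\chi_h,u_h)\in F_h$, $\|\tau\chi_h\|\le Ch^s$ and $\|u_h\|_\infty\le C$.

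The function $\hat u_h=-T((b-\tau\chi_h)u_h)$ satisfies $\|\hat u_h-u_h\|\le Ch^2$ and

$$\|A_b\hat u_h\|=\|\tau\chi_hu_h+b(\hat u_h-u_h)\|\le Ch^s.$$

Since $E_b=\mathbb R\phi$, it follows that $\|u_h-\phi\|\le Ch^s$. Comparing a discrete global solution with this pair in (5.9), we obtain, with $p_h=b-\bar q_h$,

$$\|\bar u_h-\phi\|^2+\|p_h\|^2+(\mu,p_h)\le Ch^{2s}=Ch^2r^\theta.\tag{5.10}$$

*Step 2: Lower bound.* Apply Lemma 4.3 to $(\bar q_h,\bar u_h)$. By (5.10), replacing $\hat u_h$ with $\phi$ in (4.2) costs $O(h^{2s})=o(h^2)$. Lemma 4.4 thus gives $(p_h,\phi^2)\ge ch^2$. On the other hand,

$$\int_{\Omega\setminus B_{Lr}}p_h\phi^2\,dx\le(Lr)^{-\theta}(\mu,p_h)\le CL^{-\theta}h^2.$$

For a large fixed $L$ we conclude that

$$ch^2\le\int_{B_{Lr}}p_h\phi^2\,dx\le Cr^{2+d/2}\|p_h\|.$$

This is the bound $\|p_h\|\ge ch^s$.

*Step 3: Post-processing.* Let $Q_h=Q_{h,0}$. For small $h$,

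$$y=T_h(w-\bar q_hy),\quad (y,\bar u_h)=0\quad\Longrightarrow\quad\|y\|_\infty\le C\|w\|.\tag{5.11}$$

Otherwise (4.1) would produce a nonzero element of $E_b$ orthogonal to $\phi$.

Suppose that $\kappa_h=0$ in (3.3). Then (5.11) gives $z_h=\beta\bar u_h$ with $\beta\ne0$. Taking $p=a$ in (3.3) shows $\beta>0$, and taking $p=b$ then shows $(p_h,\bar u_h^2)\le0$. However, (3.2) gives

$$(p_h,\bar u_h^2)=\|\nabla\bar u_h\|^2-\lambda_1\|\bar u_h\|^2>0,$$

because $\phi\notin V_h$. Hence a discrete adjoint state exists.

By (5.10) and (5.11), $\bar z_h=\alpha\beta_h\bar u_h+y_h$ with $\beta_h\in\mathbb R$ and $\|y_h\|_\infty\le Ch^s$. Thus

$$b-g_h=-\beta_h\bar u_h^2-\mu+O(h^s)\quad\text{uniformly in }\Omega.\tag{5.12}$$

The negative part $\beta_h^-$ tends to zero. Otherwise, along a subsequence, $b-g_h\ge c$ on a fixed ball near $x_0$, contradicting $P(\pi_hg_h)\to b$.

In particular $g_h>a$ for small $h$, and Jensen's inequality gives

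$$\|b-P(g_h)\|=\|(b-g_h)^+\|\ge\|(\pi_h(b-g_h))^+\|=\|p_h\|\ge ch^s.$$

For the reverse estimate write $\beta_h^-=2\rho^\theta$. By (5.10) and (5.12),

$$\|(b-g_h)^+\|\le\|(2\rho^\theta\phi^2-\mu)^+\|+Ch^s\le C\rho^{2+d/2+\theta}+Ch^s.$$

If $\rho\le r$, this is $O(h^s)$. If $\rho>r$, then $b-g_h\ge\rho^\theta\phi^2$ on $B_\rho$, up to an error of order $h^s$ in $L^2$. Integrate over the cells contained in $B_\rho$, which cover $B_{\rho/2}$. This gives

$$c\rho^{2+d+\theta}\le\int_{B_\rho}p_h\,dx+C\rho^{d/2}h^s\le C\rho^{d/2}h^s.$$

So $\|b-P(g_h)\|\le Ch^s$ in both cases. Since $s<2$, (3.5) transfers both bounds to $\tilde q_h$. ∎

## 6. Examples

The following examples are analytical. In all of them $\Omega=(0,\pi)^2$, so that $\Lambda=\{-2,-5,-8,-10,\dots\}$, and the meshes are uniform square meshes.

**Example 6.1 (Full orders at a resonant control).** Let $a=-6$, $b=-4$, $f=0$ and $q_d=\tau+x_1$. As $\tau$ runs through $\mathbb R$, the second eigenvalue of $A_{P(q_d)}$ moves continuously from $-1$ to $1$. Fix $\tau$ so that it vanishes, and let $u_d$ be a corresponding eigenfunction.

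Then $(P(q_d),u_d)$ is the unique global solution, and the constraints are active on part of $\Omega$. Assumptions 2.6, 2.7 and 3.1 hold with $\bar z=0$. Theorem 5.2 gives all three orders, although the state operator is singular.

**Example 6.2 (A wrong control).** Let $\phi=\sin x_1\sin x_2$ and

$$a=-2,\quad b=1,\quad \alpha=\tfrac12,\quad f=0,\quad u_d=\phi,\quad q_d=-2+\phi^2.$$

A feasible pair has either $u=0$, or $q=-2$ and $u\in\mathbb R\phi$. The unique global solution is therefore $(-2,\phi)$. It satisfies Assumption 2.6 with $\bar z=-\phi/2$.

Since $\phi\notin V_h$, all discrete states vanish. The control of the only discrete local solution is the projection of $q_d$ onto $Q_{ad,h}$. It converges to $-2+\phi^2$ instead of $-2$.

**Example 6.3 (Failure away from the eigenvalues).** Let $a=-29/4$ and $b=-34/9$. Neither number lies in $\Lambda$. The $C^1$ function

$$
\phi(x)=\sin x_2\cdot\begin{cases}\ \ \frac35\sin\frac{5x_1}3,&x_1\le\frac{3\pi}5,\\[2pt]-\frac25\sin\big(\frac52(x_1-\frac{3\pi}5)\big),&x_1>\frac{3\pi}5,\end{cases}
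$$

shows that $(a,b)\in\Sigma_F$. On $\{\phi<0\}$ we have $(\partial_1^4+\partial_2^4)\phi<0$. The computation leading to (7.1) below, with $\nu=0$, shows that Lemma 4.5 holds here on uniform meshes. Theorem 5.4(ii) thus gives a unique global solution that is missed under uniform refinement.

## 7. Appendix

PROOF OF LEMMA 4.5. Start with any mesh of $\Omega$. Choose a point of $D$ in the interior of a cell $K$, and take it as the origin. After renumbering the axes, $\partial_1^2\phi(0)\ne0$. We may assume $\det D\Phi_K>0$, and we put $\xi_0=\Phi_K^{-1}(0)$.

For a parameter $\nu\in\mathbb R$, let $\gamma$ solve $\gamma'=(1+\nu\gamma^2)^{1/2}$, $\gamma(0)=0$, near zero. Define

$$G(\xi_0+\xi)=(\gamma(\xi_1),\xi_2,\dots,\xi_d).$$

The map $G\circ\Phi_K^{-1}$ is an orientation-preserving local diffeomorphism fixing the origin. By the disc theorem [18], it agrees near the origin with a diffeomorphism $\Psi$ that is the identity outside a compact subset of the interior of $K$.

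Subdivide each cell uniformly into $n^d$ cells and move the nodes by $\Psi$. The piecewise multilinear interpolant of $\Psi\circ\Phi_K$ converges to this bi-Lipschitz map in $W^{1,\infty}$, and equals $\Phi_K$ near $\partial\hat K$. For large $n$ we therefore obtain a quasi-uniform family with parameter $h=1/n$. Near the origin its cells are axis-parallel boxes, with side lengths satisfying

$$h_1^2=h^2(1+\nu x_1^2)+O(h^3),\qquad h_i=h\quad(i\ge2).$$

On such a box with centre $\bar x$, Taylor expansion of a smooth function $v$ gives

$$\partial_i(v-I_hv)=(x_i-\bar x_i)\,\partial_i^2v(\bar x)+O(h^2).$$

For $v_h\in V_h$, the derivative $\partial_iv_h$ is independent of $x_i$ on the box, and hence orthogonal to the leading term. This is the classical superconvergence argument, cf. [21]. For smooth $w$ supported near the origin, it yields

$$|(\nabla(w-I_hw),\nabla(I_h\phi-R_h\phi))|\le Ch^2\|\nabla(I_h\phi-R_h\phi)\|\le Ch^3.$$

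By Galerkin orthogonality, $e_h(w,\phi)=(\nabla(w-I_hw),\nabla(\phi-I_h\phi))+O(h^3)$. Inserting the expansions and integrating by parts in the limit, we obtain

$$\lim_{h\to0}\frac{e_h(w,\phi)}{h^2}=\frac1{12}\int_\Omega w\Big[\partial_1^2\big((1+\nu x_1^2)\partial_1^2\phi\big)+\sum_{i\ge2}\partial_i^4\phi\Big]dx.\tag{7.1}$$

At the origin the bracket equals $2\nu\,\partial_1^2\phi(0)+\sum_i\partial_i^4\phi(0)$. Choose $\nu$ so that this number is negative. Any nonzero $w\ge0$ with sufficiently small support around the origin then has the required property. ∎

PROOF OF LEMMA 5.3. The uniform estimate follows from the Lipschitz continuity of $\bar g$ and $\bar q$.

*Cases (i) and (iii).* We have $(q_h^*-\bar g,p-q_h^*)=(q_h^*-\pi_h\bar g,p-q_h^*)$. Cells contained in $B$ contribute zero. On all other cells $a\le p\le b$, so their contribution is nonnegative. This proves (5.2).

In case (i), (5.1) follows from the uniform estimate. In case (iii), $q_h^*-\pi_h\bar q$ vanishes outside the cut cells and is $O(h)$ on them. Therefore

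$$|(q_h^*-\bar q,\varphi)|\le\|q_h^*-\pi_h\bar q\|_1\|\varphi\|_\infty+\|\pi_h\bar q-\bar q\|\,\|\varphi-\pi_h\varphi\|\le Ch^2\|\varphi\|_{2,2}.$$

*Case (ii).* On a cell that is not cut, $\bar q-q_h^*$ equals zero or $\bar g-I_h\bar g$. Assumption 3.1 gives $\|\bar q-q_h^*\|^2\le Ch^4+Ch^3$, and (5.1) follows. Finally,

$$(q_h^*-\bar g,p-q_h^*)=(q_h^*-\bar q,p-q_h^*)+(\bar q-\bar g,p-\bar q)+(\bar q-\bar g,\bar q-q_h^*).$$

The first term is at least $-Ch^{3/2}\|p-q_h^*\|$. The second is nonnegative, because $\bar q=P(\bar g)$ in $\Omega$ and $\bar q=\bar g$ on $B$. The integrand of the third vanishes outside the cut cells. Each cut cell contains a point with $\bar q=\bar g$, so the integrand is $O(h^2)$ there. The third term is thus $O(h^3)$, which proves (5.2). ∎

## References

[1] N. Arada, E. Casas, F. Tröltzsch, Error estimates for the numerical approximation of a semilinear elliptic control problem, Comput. Optim. Appl. 23 (2002) 201–229.

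[2] J. F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, 2000.

[3] S. C. Brenner, L. R. Scott, The Mathematical Theory of Finite Element Methods, 3rd ed., Springer, 2008.

[4] E. Casas, K. Chrysafinos, M. Mateos, Error estimates for the discretization of bilinear control problems governed by semilinear elliptic PDEs, Math. Control Relat. Fields (2025). For a posteriori estimates see [10].

[5] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.

[6] E. N. Dancer, On the Dirichlet problem for weakly non-linear elliptic partial differential equations, Proc. Roy. Soc. Edinburgh Sect. A 76 (1977) 283–300.

[7] D. G. de Figueiredo, J.-P. Gossez, Strict monotonicity of eigenvalues and unique continuation, Comm. Partial Differential Equations 17 (1992) 339–346.

[8] S. J. Fromm, Potential space estimates for Green potentials in convex domains, Proc. Amer. Math. Soc. 119 (1993) 225–233.

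[9] S. Fučík, Boundary value problems with jumping nonlinearities, Časopis Pěst. Mat. 101 (1976) 69–87.

[10] F. Fuica, E. Otárola, A posteriori error estimates for an optimal control problem with a bilinear state equation, J. Optim. Theory Appl. 194 (2022) 543–569.

[11] A. V. Fursikov, Optimal Control of Distributed Systems. Theory and Applications, American Mathematical Society, 2000.

[12] P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, 1985.

[13] M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, Comput. Optim. Appl. 30 (2005) 45–61.

[14] A. Kröner, B. Vexler, A priori error estimates for elliptic optimal control problems with a bilinear state equation, J. Comput. Appl. Math. 230 (2009) 781–802.

[15] Q. Lin, H. Xie, J. Xu, Lower bounds of the discretization error for piecewise polynomials, Math. Comp. 83 (2014) 1–13.

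[16] C. Meyer, A. Rösch, Superconvergence properties of optimal control problems, SIAM J. Control Optim. 43 (2004) 970–985.

[17] E. Otárola, D. Quero, M. Sasso, Finite element error estimates for a bilinear optimal control problem with pointwise tracking governed by a semilinear elliptic PDE, arXiv:2609.31987, 2026.

[18] R. S. Palais, Extending diffeomorphisms, Proc. Amer. Math. Soc. 11 (1960) 274–277.

[19] S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, SIAM J. Numer. Anal. 13 (1976) 497–513.

[20] B. Vexler, Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations, arXiv:2611.36641, 2026.

[21] M. Zlámal, Superconvergence and reduced integration in the finite element method, Math. Comp. 32 (1978) 663–685.
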